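# Removing the Supremum from the Discrepancy: Minimax Rates for Binary Classification under Batch Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for distribution drift usually rely on the labeled discrepancy, which measures the change in risk of the hypothesis that, in hindsight, changed most. We study binary classification under random drift with a different kind of control. The risk of any single hypothesis *chosen in advance* has sub-Gaussian increments, and the unlabeled discrepancy between consecutive segments is at most $\Delta$.

For VC-dimension $d$ and $m$ labeled points per segment, we give an algorithm that takes the drift parameters as input and whose excess risk is bounded by two terms. The first vanishes when the single-hypothesis drift vanishes and the history grows. The second, the price of removing the supremum, is $\sqrt{d\Delta/m}$ times an explicit logarithm. For halfspaces in any dimension, and risks that move no faster than a random walk, the bound is minimax optimal up to a constant, logarithm included. For $m=1$ we obtain a dichotomy over all VC classes: the price is $O(\Delta)$ if the Littlestone dimension is finite and $\Theta(\sqrt\Delta\log\frac1\Delta)$ otherwise. By contrast, already for thresholds, empirical risk minimization with any fixed reweighting of the samples pays $\Omega(\Delta^{1/3})$.

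## 1 Introduction

A spam filter or a fraud detector is trained on past periods and used on the current one. The distribution changes between periods, and a theory of drift must say how much of the past remains useful.

The classical answer assumes that consecutive distributions are $\Delta$-close in total variation. With one example per step, the best agnostic excess risk is then of order $(d\Delta)^{1/3}$ (Bartlett, 1992; Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) replaced total variation by the *labeled discrepancy*, the supremum over the hypothesis set of the change in risk. Awasthi, Cortes, and Mohri (2023) developed this approach for data arriving in batches. They proved bounds for arbitrary reweightings of the samples and showed that their discrepancy term is tight.

The supremum is a demanding feature of this theory. It is attained by a hypothesis selected after the drift has occurred, which nobody could necessarily have identified beforehand. What is monitored in practice is the error of individual classifiers. This is the basis of error-based drift detection (Gama et al., 2004), and of the segmentation procedure of Awasthi et al. (2023, Section 4.3). Those authors also consider deleting the supremum (Section 4.2). They observe that their objective then reduces to training on the target sample, and that their bounds can no longer be derived.

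This leaves a basic question. *If the error of every classifier that could have been deployed stays stable, how much can be learned from the past?*

We answer it for binary classification. We let the drift be random and move the supremum outside the expectation, so that the labeled drift is constrained for one hypothesis at a time. We keep a bound $\Delta$ on the *unlabeled* discrepancy between consecutive segments. With $m$ points per segment, our results are as follows.

- **Upper bound.** For every class of VC-dimension $d$, a new algorithm with known drift parameters pays only $\sqrt{d\Delta/m}$, times a logarithm, for the missing supremum (Theorem 1).
- **Optimality.** For halfspaces and at most diffusive risks, the whole bound is optimal up to a constant factor. The lower bound covers improper learners that know all the input marginals (Theorem 2).
- **Dichotomy.** For $m=1$ and any VC class, the price is $O(\Delta)$ or $\Theta(\sqrt\Delta\log\frac1\Delta)$, according to whether the Littlestone dimension is finite or not (Theorem 3 and Corollary 1).
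- **Reweighting is not enough.** For thresholds and $m\Delta^2\le1/16$, empirical risk minimization with any fixed sample weights pays $\Omega((\Delta/m)^{1/3})$ (Theorem 4).

Section 2 describes the scenario. Section 3 states and discusses the bounds. Section 4 presents the algorithm and compares it with reweighting. Appendix A discusses further related work, and Appendices B and C contain the proofs.

## 2 Learning Scenario

Let $\mathcal X$ be the input space and $\mathcal H$ a set of functions from $\mathcal X$ to $\{-1,+1\}$, of VC-dimension $d\ge1$. To set measurability aside, we take $\mathcal X$ and $\mathcal H$ countable. For thresholds and halfspaces, this means rational points and coefficients. We write $\ell_h(x,y)=1_{h(x)\ne y}$, and $\mathcal Dg$ for the expectation of $g$ under $\mathcal D$.

A *drift* is a sequence of random distributions $\mathcal D_1,\dots,\mathcal D_{T+1}$ on $\mathcal X\times\{-1,+1\}$, with $T\ge1$, adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{T+1}$, the learner receives independent samples $S_t\sim\mathcal D_t^m$ for $t\in[T+1]$. Let $\mathcal L_t(h)=\mathcal D_t\ell_h$. The excess risk of a predictor $f$ is $\mathcal L_{T+1}(f)-\inf_{h\in\mathcal H}\mathcal L_{T+1}(h)$.

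The labeled and unlabeled discrepancies (Mohri and Muñoz Medina, 2012; Mansour et al., 2009) are

$$\mathrm{Dis}(\mathcal D_s,\mathcal D_t)=\sup_{h\in\mathcal H}|\mathcal L_s(h)-\mathcal L_t(h)|,\qquad \overline{\mathrm{Dis}}(\mathcal D_s,\mathcal D_t)=\sup_{h,h'\in\mathcal H}|\mathcal D_s(h\ne h')-\mathcal D_t(h\ne h')|.$$

Fix $\Delta\in(0,1]$, $\sigma>0$ and $\alpha\in(0,1]$. A drift is *admissible* if the following two conditions hold almost surely.

**(U) Unlabeled drift.** For all $t\le T$, $\overline{\mathrm{Dis}}(\mathcal D_t,\mathcal D_{t+1})\le\Delta$.

**(P) Pointwise labeled drift.** For all $s<t$ and each $h\in\mathcal H$,

$$\mathbb E\Big[\exp\Big(\frac{(\mathcal L_t(h)-\mathcal L_s(h))^2}{\sigma^2(t-s)^{2\alpha}}\Big)\,\Big|\,\mathcal F_s\Big]\le2 .$$

Condition (P) says that the risk of a classifier chosen at time $s$ moves by at most about $\sigma(t-s)^\alpha$. The value $\alpha=1/2$ corresponds to a random walk, and smaller values to mean reversion.

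For a deterministic drift, (P) is simply a bound on the labeled discrepancy. For a random drift it can be far weaker. If new patterns keep appearing at unpredictable locations, the labeled discrepancy can grow linearly in $t-s$ while $\sigma$ is arbitrarily small.

We denote by $\mathfrak M$ the minimax expected excess risk over admissible drifts. Learners may be randomized and improper.

## 3 Generalization Bounds without the Supremum

Our bounds involve three quantities:

$$\varepsilon=\min_{r\in\{0,\dots,T\}}\Big\{\sigma\sqrt d\,r^\alpha+\sqrt{\frac d{m(r+1)}}\Big\},\qquad \gamma=\sqrt{\frac{d\Delta}m},\qquad \Lambda=1+\log_+\frac1{\Delta+\gamma},\tag{1}$$

where $\log_+=\max\{\log,0\}$.

**Theorem 1.** *There is an estimate $\widehat{\mathcal L}$, computed from the samples and from $(\Delta,\sigma,\alpha)$, such that for every admissible drift*

$$\mathbb E\sup_{h\in\mathcal H}\big|\widehat{\mathcal L}(h)-\mathcal L_{T+1}(h)\big|\le C_\alpha(\varepsilon+\gamma\Lambda),$$

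*where $C_\alpha$ depends only on $\alpha$. A minimizer of $\widehat{\mathcal L}$ over $\mathcal H$ has expected excess risk at most twice this bound.*

For the converse, say that $\mathcal H$ *contains $k$ orders* if there are arbitrarily long sequences $x_1,\dots,x_N$ on which $\mathcal H$ realizes every concatenation of $k$ nondecreasing, possibly empty, sign sequences.

Every class of infinite Littlestone dimension contains one order, by a theorem of Shelah and Hodges (see Alon et al., 2019). Affine halfspaces in dimension $p$ have $d=p+1$ and contain $\lfloor(p+1)/2\rfloor\ge d/3$ orders. Indeed, on the moment curve they realize every pattern with at most $p$ sign changes.

**Theorem 2.** *Let $\alpha\le1/2$, and suppose that $\mathcal H$ contains $k\ge0$ orders. Then, for a universal constant $c>0$,*

$$\mathfrak M\ge c\Big(\min\{1,\varepsilon\}+\frac kd\min\{1,\gamma\Lambda\}\Big).$$

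*This holds even if the learner is given the input marginals of all segments. In particular, for halfspaces in any dimension, $\mathfrak M$ equals $\min\{1,\varepsilon+\gamma\Lambda\}$ up to a factor depending only on $\alpha$.*

For classes of finite Littlestone dimension, the discrepancy does not accumulate, and a sliding window suffices.

**Theorem 3.** *Suppose that $\mathcal H$ has Littlestone dimension $d_L<\infty$. For every admissible drift, all $s<t$ and all $\rho\in(0,1/2]$,*

$$\mathbb E\,\mathrm{Dis}(\mathcal D_s,\mathcal D_t)\le d_L(\Delta+4\rho)+C_L\,\sigma(t-s)^\alpha\sqrt{\log\frac{t-s}\rho},$$

*where $C_L$ depends only on $d_L$. If $\varepsilon\le1/2$, empirical risk minimization on a suitable window of recent segments has expected excess risk at most $2d_L\Delta+C_L\,\varepsilon\sqrt{\log(1/\varepsilon)}$.*

Define the *price of removing the supremum* by $\mathfrak p(\Delta)=\inf_{\sigma>0,\,T\ge1}\mathfrak M$. It is the error that remains when the history is unlimited and the drift seen by each individual hypothesis is negligible.

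**Corollary 1.** *Let $m=1$ and $\alpha\le1/2$. With constants depending on $\mathcal H$ and $\alpha$, as $\Delta\to0$,*

$$\mathfrak p(\Delta)=\begin{cases}O(\Delta)&\text{if the Littlestone dimension is finite},\\ \Theta\big(\sqrt\Delta\,\log\frac1\Delta\big)&\text{if it is infinite and the VC-dimension is finite},\\ \Theta(1)&\text{if the VC-dimension is infinite}.\end{cases}$$

*Proof.* For finite $d$, the infimum of $\varepsilon$ over $\sigma$ and $T$ is zero. The first case thus follows from Theorem 3, and the second from Theorems 1 and 2 with $k=1$. For the third, use the constant drift of Appendix C.1 on $m(T+1)$ shattered points. ∎

**Analysis of the bounds.** The term $\varepsilon$ is $\sqrt d$ times the usual bias–variance trade-off for tracking the risk of *one* hypothesis. The factor $\sqrt d$ is the same one that is paid for i.i.d. data.

The term $\gamma\Lambda$ is the entire additional cost. For $m=1$, $\gamma=\sqrt{d\Delta}$ is the rate known for *noise-free* learning under drift (Helmbold and Long, 1994; Long, 1999), although we assume no noise condition.

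At $\Delta=1$, Theorem 2 shows that for halfspaces the past is useless, however small $\sigma$ is. In that regime the objection of Awasthi et al. (2023) applies to every algorithm. For small $\Delta$ and negligible $\varepsilon$, the past is worth $m/(\Delta\Lambda^2)$ target examples.

## 4 Algorithm

### 4.1 RELAY Algorithm

Let $r_*$ attain the minimum in (1), and let $R=\varepsilon+\gamma\Lambda$. For $j\ge1$, set

$$\eta_j=4^{-j},\qquad \bar r_j=\tfrac12\min\{2^{-j}r_*,\ \eta_j/\Delta\},\qquad r_j=\lfloor\bar r_j\rfloor .$$

Let $J$ be the largest $j\ge1$ with $\bar r_j\ge1$ and $\eta_j\ge R$. If there is none, $\widehat{\mathcal L}$ is the empirical risk on $S_{T+1}$. Otherwise, proceed as follows.

1. **Blocks.** Form consecutive blocks of segments $A_1,B_1,\dots,A_J,B_J$, in chronological order and ending at segment $T$. Both $A_j$ and $B_j$ have $r_j$ segments. The blocks fit because $2\sum_jr_j\le r_*\le T$. Write $\widehat{\mathcal D}_B$ for the empirical distribution of a block $B$.

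2. **Covers.** Choose a smallest set $\mathcal H_j\subseteq\mathcal H$, with a map $p_j\colon\mathcal H\to\mathcal H_j$, such that $\widehat{\mathcal D}_{A_j}(h\ne p_j(h))\le\eta_j$ for all $h$. This choice uses only the sample of $A_j$.

3. **Links.** Given $h$, set $h_J=p_J(h)$ and $h_j=p_j(h_{j+1})$ for $j<J$. Then $\ell_h=g_1+\dots+g_{J+1}$, where
$$g_1=\ell_{h_1},\qquad g_j=\ell_{h_j}-\ell_{h_{j-1}}\ \ (2\le j\le J),\qquad g_{J+1}=\ell_h-\ell_{h_J}.$$

4. **Output.** Return a minimizer of
$$\widehat{\mathcal L}(h)=\sum_{j=1}^J\widehat{\mathcal D}_{B_j}g_j+1_{\eta_{J+1}\ge R}\;\widehat{\mathcal D}_{T+1}g_{J+1}.$$

### 4.2 Discussion

Condition (P) applies only to hypotheses chosen before the period over which they are evaluated. A cover chosen $r$ segments ago qualifies, but by the target time its resolution has degraded to about $\Delta r$. RELAY therefore corrects each old cover with a finer and more recent one.

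The correction must be estimated on a shorter block, but it is also supported on a smaller set. A link supported on mass $\Delta r$ and estimated from $mr$ points has variance about $\Delta/m$, whatever the value of $r$. There are about $\Lambda$ levels, and the finest cover has log-cardinality about $d\Lambda$. The resulting error is $\sqrt{d\Lambda\cdot\Lambda\Delta/m}=\gamma\Lambda$.

### 4.3 Comparison with Reweighting

RELAY evaluates different parts of the same hypothesis on different periods. A reweighting uses one weight vector for all of them, and this costs a polynomial factor.

**Theorem 4.** *Let $\mathcal H$ be the class of thresholds, with $h_\theta(x)=+1$ if and only if $x\ge\theta$, and assume $m\Delta^2\le1/16$. Let $\mathsf q$ be any deterministic probability vector over the $m(T+1)$ sample indices. For all $\sigma$ and $\alpha$, there is an admissible drift under which any minimizer of $\sum_i\mathsf q_i\ell_h(x_i,y_i)$ has expected excess risk at least $c(\Delta/m)^{1/3}$, where $c>0$ is universal.*

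The weights may depend on all the parameters, so the theorem covers optimally tuned sliding windows and exponential forgetting. It does not cover weights fitted to the sample, such as those of the DRIFT algorithm of Awasthi et al. (2023).

## 5 Conclusion

For binary classification, the labeled discrepancy can be replaced by a condition on one hypothesis at a time, provided the input distribution moves slowly. We determined the cost of this replacement up to constants for halfspaces with at most diffusive risks, and showed that the Littlestone dimension separates VC classes into two regimes.

RELAY needs the drift parameters and enumerates covers, so it is not computationally efficient in general. Our scenario also assumes that the drift does not react to the samples. Removing these restrictions and treating other losses remain open.

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

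E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

P. Awasthi, C. Cortes, and C. Mohri. Theory and algorithm for batch distribution drift problems. *AISTATS*, 2023.

P. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.

R. Barve and P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2024.

T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026a.

T. Brock and T. Nagler. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026b.

R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.

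J. Gama, P. Medas, G. Castillo, and P. Rodrigues. Learning with drift detection. *SBIA*, 2004.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

D. Helmbold and P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.

V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. *NIPS*, 2015.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

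Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

## A Related Work

**Drift bounds.** Mazzetto and Upfal (2023) compete with the best window without knowing the drift. Their guarantee contains the labeled discrepancy across the window. In the second instance of Appendix C.4 that quantity grows linearly, so for $m=1$ the guarantee is no better than $\Delta^{1/3}$. Kuznetsov and Mohri (2015) treat general stochastic processes using a discrepancy and sequential complexities. Brock and Nagler (2026a,b) analyze weighted risk minimization with other drift terms. Ma et al. (2026) obtain a square-root dependence on the drift under Massart noise. We assume no such noise condition.

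**Techniques.** The links of RELAY come from chaining (Dudley, 1967). Estimating the terms of a telescoping sum on samples of different sizes is the principle of multilevel Monte Carlo (Giles, 2008). The closest algorithm we know is R-Cover (Blanchard, 2024), which builds covers from past queries over dyadic epochs to bound regret in smoothed online learning.

The proof of Theorem 3 uses the Standard Optimal Algorithm of Littlestone (1988), in the spirit of the covers of Ben-David et al. (2009). The second-moment calculation in Appendix C.3 is the one used for paths hidden in trees (Arias-Castro et al., 2008). The bounded-alternation argument in Appendix C.2 is standard in model theory.

## B Proofs of the Upper Bounds

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Let $\varphi(x)=x(1+\log_+\frac1x)$. This function is nondecreasing, is concave on $[0,1]$, and satisfies $\varphi(cx)\le c\varphi(x)$ for $c\ge1$.

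### B.1 Standard Tools

Consider $N$ independent points, not necessarily identically distributed. Let $\widehat{\mathcal D}$ be their empirical distribution and $\overline{\mathcal D}$ the average of their laws. We use Sauer's lemma and the following facts.

**(F1)** (Haussler, 1995.) For every distribution and $\eta\in(0,1]$, some subset of $\mathcal H$ of size at most $e(d+1)(2e/\eta)^d$ comes within disagreement probability $\eta$ of every hypothesis.

**(F2)** (Symmetrization, Dudley's integral and (F1).) We have $\mathbb E\sup_h|(\widehat{\mathcal D}-\overline{\mathcal D})\ell_h|\lesssim\sqrt{d/N}$. Moreover, if $\mathcal G$ is a fixed family of differences $\ell_h-\ell_{h'}$ and $\hat\kappa=\sup_{g\in\mathcal G}\widehat{\mathcal D}|g|$, then

$$\mathbb E\sup_{g\in\mathcal G}|(\widehat{\mathcal D}-\overline{\mathcal D})g|\lesssim\sqrt{d/N}\;\mathbb E\sqrt{\varphi(\hat\kappa)} .$$

**(F3)** (Haussler and Welzl, 1987.) For a family of sets of VC-dimension at most $d$, a distribution and $\eta\in(0,1/2]$, some set of $O(d/\eta^2)$ points meets every member of mass greater than $\eta$.

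**Lemma 1.** *Let $E$ range over the sets $\{h\ne h'\}$ with $h,h'\in\mathcal H$. Both $\mathbb E\sup_E[\overline{\mathcal D}(E)-2\widehat{\mathcal D}(E)]$ and $\mathbb E\sup_E[\widehat{\mathcal D}(E)-2\overline{\mathcal D}(E)]$ are $\lesssim\varphi(d/N)$.*

*Proof.* Let $z_i'$ be an independent copy of the $i$th point $z_i$. By Jensen's inequality, both quantities are at most $\frac1N\mathbb E\sup_E\sum_iW_i(E)$, where $W_i(E)=1_E(z_i)-2\cdot1_E(z_i')$.

Condition on the unordered pairs $\{z_i,z'_i\}$. For fixed $E$, the $W_i(E)$ are independent. Each equals $0$, equals $-1$, or is uniform on $\{1,-2\}$, so $\mathbb Ee^{W_i(E)/3}\le1$. The expected supremum is therefore at most $3\log\Pi$, where $\Pi$ is the number of traces on the $2N$ points. Sauer's lemma gives $\log\Pi\lesssim N\varphi(d/N)$. ∎

### B.2 Proof of Theorem 1

If $J$ does not exist, then $R>1/4$, or $r_*<4$, or $\Delta>1/8$. In each case $\min\{1,\sqrt{d/m}\}\lesssim R$, and (F2) gives the result. Assume from now on that $J$ exists.

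Let $N_j=mr_j$, so that $N_j\ge m\bar r_j/2$ for $j\le J$. Call level $j\le J$ *early* if $2^{-j}r_*\le\eta_j/\Delta$, and *late* otherwise. Since $d/(mr_*)\le2\varepsilon^2$,

$$\frac d{N_j}\le8\cdot2^j\varepsilon^2\quad(j\text{ early}),\qquad\frac d{N_j}\le\frac{4\gamma^2}{\eta_j}\quad(j\text{ late}).\tag{2}$$

For $j\le J$ we have $\eta_j\ge\max\{\varepsilon,\gamma\Lambda,2\Delta\}$. In particular $\eta_j\ge(\Delta+\gamma)/2$, so $\log(1/\eta_j)\le\Lambda$ and $J\le\Lambda$. By (F1), $\log(2|\mathcal H_j|)\lesssim dj$.

**Step 1: the covers remain valid.** We first check that

$$\varphi(d/N_j)\lesssim\eta_j\qquad(j\le J).\tag{3}$$

For early $j$, this follows from $2^j\varepsilon^2\le\eta_j^{3/2}$. For late $j$, put $\xi=\gamma/\eta_j\le1/\Lambda$. Then

$$\varphi(\gamma^2/\eta_j)=\xi^2\eta_j\Big(1+2\log\frac1\xi+\log\frac1{\eta_j}\Big)\lesssim\eta_j .$$

Let $\kappa_j$ be the supremum of $\mathcal D_t(h\ne p_j(h))$ over $h\in\mathcal H$ and over $t$ from the first segment of $A_j$ to $T+1$. Set $\kappa_0=1$.

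This time range spans at most $4\bar r_j$ steps. By (U), any two distributions in it have unlabeled discrepancy at most $4\Delta\bar r_j\le2\eta_j$. Hence

$$\kappa_j\le4\eta_j+\sup_E\big[\overline{\mathcal D}_{A_j}(E)-2\widehat{\mathcal D}_{A_j}(E)\big].$$

Lemma 1, applied given $\mathcal F_{T+1}$, and (3) yield

$$\mathbb E\kappa_j\lesssim\eta_j .\tag{4}$$

By the definition of the links, $\overline{\mathcal D}_{B_j}|g_j|\le\kappa_{j-1}$ for $j\le J$, and $\mathcal D_{T+1}|g_{J+1}|\le\kappa_J$.

Now decompose the error as

$$\widehat{\mathcal L}(h)-\mathcal L_{T+1}(h)=\sum_{j\le J}(\overline{\mathcal D}_{B_j}-\mathcal D_{T+1})g_j+\sum_{j\le J}(\widehat{\mathcal D}_{B_j}-\overline{\mathcal D}_{B_j})g_j+\big(1_{\eta_{J+1}\ge R}\widehat{\mathcal D}_{T+1}-\mathcal D_{T+1}\big)g_{J+1}.$$

The next three steps bound the three terms.

**Step 2: drift error.** Let $s$ be the last segment of $A_j$. The hypotheses appearing in $g_j$ belong to $\mathcal H_j\cup\mathcal H_{j-1}$, with $\mathcal H_0=\emptyset$. This set is determined by $S_1,\dots,S_s$.

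These samples are conditionally independent of $\mathcal F_{T+1}$ given $\mathcal F_s$, so (P) still holds after conditioning on them. By Jensen's inequality, for $s<t\le T+1$,

$$\mathbb E\max_{h\in\mathcal H_j\cup\mathcal H_{j-1}}|\mathcal L_t(h)-\mathcal L_s(h)|\lesssim\sigma(4\bar r_j)^\alpha\sqrt{dj}\lesssim\varepsilon\,2^{-\alpha j}\sqrt j .$$

Compare both $\overline{\mathcal D}_{B_j}$ and $\mathcal D_{T+1}$ with $\mathcal D_s$, and sum over $j$. The expected supremum of the absolute value of the first term is at most $C_\alpha\varepsilon$.

**Step 3: sampling error.** Condition on $\mathcal F_{T+1}$ and on the samples of all the blocks $A_j$. The links are then fixed, and the points of the blocks $B_j$ are independent.

Let $X_j(h)=(\widehat{\mathcal D}_{B_j}-\overline{\mathcal D}_{B_j})g_j$. Let $I\subseteq[J]$ have largest element $i$, and let $0<\lambda\le\min_{j\in I}N_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $g_j^2=|g_j|$,

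$$\log\mathbb E\exp\Big(\pm\lambda\sum_{j\in I}X_j(h)\Big)\le\lambda^2\sum_{j\in I}\frac{\kappa_{j-1}}{N_j}.$$

The sum depends on $h$ only through $h_i\in\mathcal H_i$. The maximal inequality, followed by averaging over the conditioning and (4), gives

$$\mathbb E\sup_h\Big|\sum_{j\in I}X_j(h)\Big|\lesssim\frac{di}\lambda+\lambda\sum_{j\in I}\frac{\eta_j}{N_j}.\tag{5}$$

For an early level, take $I=\{j\}$ and $\lambda=2^{j/2}d/(8\varepsilon)$. This is at most $N_j$, by (2) and $\varepsilon\le4^{-j}$. The bound (5) is then $\lesssim j2^{-j/2}\varepsilon$, which sums to $O(\varepsilon)$.

We treat the late levels together. Take for $I$ the set of all of them, and $\lambda=d/(4\gamma)$. This is at most each $N_j$, by (2) and $\eta_j\ge\gamma$. The bound (5) is then $\lesssim J\gamma\le\gamma\Lambda$.

**Step 4: the last link.** If $\eta_{J+1}<R$, the third term is at most $\kappa_J$ in absolute value, and $\mathbb E\kappa_J\lesssim R$.

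Otherwise, the maximality of $J$ forces $\bar r_{J+1}<1$, so $N_J\le4m$. Let $\hat\kappa=\sup_h\widehat{\mathcal D}_{T+1}|g_{J+1}|$. By Lemma 1, (3) and (4), we have $\mathbb E\hat\kappa\lesssim\eta_J$. Apply (F2) under the conditioning of Step 3, then Jensen's inequality and (2). The expected supremum of the absolute value of the third term is

$$\lesssim\sqrt{dJ\eta_J/N_J}\lesssim\sqrt{J\max\{2^{-J}\varepsilon^2,\gamma^2\}}\lesssim R .$$

This proves the uniform bound. The function $\widehat{\mathcal L}$ takes finitely many values, so it has a minimizer, whose excess risk is at most $2\sup_h|\widehat{\mathcal L}(h)-\mathcal L_{T+1}(h)|$. ∎

### B.3 Proof of Theorem 3

Fix $t$ and $n\ge1$, and let $\beta=\sigma n^\alpha$. We prove the following by induction on $i$.

*Claim. Let $t-n\le s\le t$ and $\delta\in(0,1/2]$. Let $V\subseteq\mathcal H$ be $\mathcal F_s$-measurable, with Littlestone dimension at most $i$. Given $\mathcal F_s$, with probability at least $1-\delta$,*

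$$\sup_{h\in V}|\mathcal L_t(h)-\mathcal L_s(h)|\le i(\Delta+4\rho)+C^{i+1}\beta\sqrt{\log\frac{nd}{\rho\delta}} .$$

If $i=0$, then $V$ has at most one element, and the claim follows from (P) and Markov's inequality.

Let $i\ge1$. For each $x$, at most one of the two sets $\{h\in V:h(x)=\pm1\}$ has Littlestone dimension $i$. We can thus choose $g(x)$ so that $V_x=\{h\in V:h(x)\ne g(x)\}$ has dimension at most $i-1$. The sets $\{h\ne g\}$, $h\in V$, have VC-dimension at most $d$.

The function $g$ need not lie in $\mathcal H$, so (P) does not apply to it. Let $\bar\mu$ be the conditional expectation, given $\mathcal F_s$, of the average of $\mathcal D_s,\dots,\mathcal D_t$. Put $\rho'=\rho\delta/(3(n+1))$. There are two cases.

*Case 1: $\bar\mu(h\ne g)>\rho'$ for all $h\in V$.* By (F3), $V$ is covered by $O(d/\rho'^2)$ of the classes $V_x$. Apply the induction hypothesis to each, with a union bound.

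*Case 2: some $h_0\in V$ has $\bar\mu(h_0\ne g)\le\rho'$.* For each $\tau\in[s,t]$, use (F3) to choose an $\mathcal F_\tau$-measurable set $Z_\tau$ of $O(d/\rho^2)$ points that meets every set $\{h\ne g\}$ of $\mathcal D_\tau$-mass greater than $\rho$. Each of the following events has conditional probability at least $1-\delta/3$.

- For all $\tau$, $\mathcal D_\tau(h_0\ne g)\le\rho$. This is Markov's inequality.
- For all $\tau$, $|\mathcal L_\tau(h_0)-\mathcal L_s(h_0)|\le\beta\sqrt{\log(6n/\delta)}$. This follows from (P).
- For all $\tau$ and all $x\in Z_\tau$, the bound for $i-1$ holds for $V_x$ from time $\tau$, with a confidence parameter of order $\delta\rho^2/(nd)$.

Assume all three events, and fix $h\in V$. Let $\tau$ be the first time in $[s,t]$ with $\mathcal D_\tau(h\ne g)>\rho$, or $\tau=t$ if there is none.

If $\tau>s$, the set $\{h\ne h_0\}$ has mass at most $2\rho$ at times $s$ and $\tau-1$. By (U), it has mass at most $2\rho+\Delta$ at time $\tau$. Therefore

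$$|\mathcal L_\tau(h)-\mathcal L_s(h)|\le\Delta+4\rho+\beta\sqrt{\log(6n/\delta)},$$

and this holds trivially if $\tau=s$. If $\tau<t$, then $h\in V_x$ for some $x\in Z_\tau$, and the third event bounds $|\mathcal L_t(h)-\mathcal L_\tau(h)|$.

In both cases, the new confidence parameter increases the logarithm by at most a universal factor. The claim follows for $C$ large enough.

Take $V=\mathcal H$ and $n=t-s$, integrate the tail, and use $d\le d_L$. This gives the first assertion.

For the second, let $r\ge0$ be the smallest integer with $\sqrt{d/(m(r+1))}\le\varepsilon$. Then $r\le d/\varepsilon^2$. Also $r\le r_*$, so $\sigma r^\alpha\le\varepsilon$. Use the last $r+1$ segments, and combine (F2) with the first assertion for $\rho=\varepsilon$. ∎

## C Proofs of the Lower Bounds

We describe $\mathcal D_t$ by its input marginal $\mu_t$ and its *signed mass* $\nu_t(x)=\mathcal D_t(x,+1)-\mathcal D_t(x,-1)$. Any pair with $|\nu_t|\le\mu_t$ is allowed, and every predictor $f$ satisfies

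$$\mathcal L_t(f)=\frac12-\frac12\sum_x\nu_t(x)f(x).\tag{6}$$

### C.1 Proof of Theorem 2: the First Term

Let every $\mu_t$ be uniform on $d$ shattered points $x_1,\dots,x_d$, so that (U) holds. Set $\nu_t(x_i)=\tau_ia_{t,i}/d$, where the $\tau_i$ are independent uniform signs, independent of the array $a$.

Suppose that $a$ vanishes outside the last $r$ segments, and that $|a_{t,i}|\le A_r:=\frac13\min\{1,\sqrt{d/(mr)}\}$. Given $a$ and the other signs, flipping $\tau_i$ changes the law of the data by a relative entropy of at most $3A_r^2mr/d\le1/3$. By Pinsker's inequality, any learner gets the sign at $x_i$ wrong with probability at least $1/4$. Its expected excess risk is thus at least $\frac1{4d}\sum_i\mathbb E|a_{T+1,i}|$.

We use two choices of $a$, each with the filtration generated by $(\nu_t)$.

*Constant drift.* The choice $a\equiv A_{T+1}$ is admissible and gives $\mathfrak M\gtrsim A_{T+1}$.

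*Random walks.* For $1\le r\le T$, let $K=\lceil\sqrt r\rceil$ and $w=\min\{\sigma\sqrt d\,r^{\alpha-1/2},A_r/K\}$. During the last $r$ steps, let the coordinates of $a$ perform independent simple random walks from $0$, with step $w$, stopped at $\pm Kw$.

Given $\mathcal F_s$, the increment $\mathcal L_t(h)-\mathcal L_s(h)$ is a sum of at most $d\min\{t-s,r\}$ martingale differences, each bounded by $w/(2d)$. It is therefore sub-Gaussian with variance proxy

$$v=\min\{t-s,r\}\frac{w^2}{4d}\le\frac{\sigma^2(t-s)^{2\alpha}}4,$$

where we used $\alpha\le1/2$. Such a variable $X$ satisfies $\mathbb Ee^{X^2/(4v)}\le\sqrt2$, so (P) holds.

By Kolmogorov's inequality, a walk runs for more than $r/2$ steps with probability at least $1/2$. Hence $\mathbb Ea_{T+1,i}^2\ge rw^2/4$, and $\mathbb E|a_{T+1,i}|\ge rw/(4K)\ge Kw/16$. This gives

$$\mathfrak M\gtrsim\min\{\sigma\sqrt d\,r^\alpha,\ A_r\}.$$

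To conclude, put $b(r)=\sigma\sqrt d\,r^\alpha$. For every $0\le r\le T$, we have $\min\{1,\varepsilon\}\le b(r)+3A_{r+1}$. Let $r$ be the smallest integer in $[1,T]$ with $b(r)\ge3A_{r+1}$. The last inequality, applied at $r$ and at $r-1$, gives $\min\{1,\varepsilon\}\le\min\{2b(r),6A_r\}$. If there is no such $r$, then $\min\{1,\varepsilon\}\le6A_{T+1}$. In both cases $\mathfrak M\gtrsim\min\{1,\varepsilon\}$.

### C.2 Hiding a Drift from Each Hypothesis

Suppose that $\mathcal H$ contains $k\ge1$ orders. Then $k\le d$.

We may assume that every hypothesis changes sign at most $2d$ times along the sequences $x_1,\dots,x_N$ of the definition. To see this, color each increasing $(d+1)$-tuple by a pattern that $\mathcal H$ does not realize on it. By Ramsey's theorem, there are arbitrarily long monochromatic subsequences, and they inherit the defining property. On such a subsequence, a hypothesis with $2d+1$ sign changes would realize every pattern of length $d+1$ on some tuple, which is impossible.

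A *schedule* is a finite ordered set of atoms. Each atom is either present at time $1$ or belongs to a *pair* born at a later time. At birth, the two atoms of a pair are adjacent among all atoms then present.

**Lemma 2.** *Consider distributions $(\mu_t,\nu_t)$ on the atoms of a schedule present at time $t$, possibly depending on hidden random variables drawn at time $1$. Suppose that the signed mass of an atom never changes after its birth, and that the two atoms of each pair have opposite signed masses. Then, for every $\sigma>0$, there is a random order-preserving embedding of the atoms into a sequence $x_1,\dots,x_N$ as above, independent of the hidden variables, such that the resulting drift satisfies (P).*

*Proof.* Place the initial atoms in $(0,1)$. When $n$ pairs are born in a gap left by the existing atoms, cut the gap into $n$ equal parts, and cut each part into $K$ equal slots. Place each pair at two fixed interior points of a uniformly random slot of its part.

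Only finitely many locations can ever be used. Identify them, in order, with $x_1,\dots,x_N$. Let $\mathcal F_t$ be generated by the hidden variables and the locations chosen up to time $t$.

By (6), the risk of $h$ changes only when $h$ takes different values on the two atoms of a newborn pair. This happens for at most $2d$ of the $K$ slots. If there are $M$ pairs in total, then $\mathbb P(\mathcal L_t(h)\ne\mathcal L_s(h)\mid\mathcal F_s)\le2dM/K$. The expectation in (P) is thus at most $1+(2dM/K)e^{1/\sigma^2}$, which is at most $2$ for $K$ large. ∎

### C.3 Proof of Theorem 2: the Second Term

Let $k\ge1$, and let $J\ge1$ be an integer with

$$3\cdot4^J(\Delta+\gamma)\le\min\{1,\Delta T\}.\tag{7}$$

We first show that $\mathfrak M\gtrsim(k/d)J\gamma$. Set

$$u=\frac\Delta{8d},\qquad G=\frac1{30}\sqrt{\frac um},\qquad n_j=4^{J-j}\big\lceil(um)^{-1/2}\big\rceil\quad(j\in[J]).$$

Since $\Delta n_J\le3(\Delta+\gamma)$, condition (7) gives $4n_1\le\min\{1/\Delta,T\}$. Divide the last $\sum_jn_j\le T$ steps into consecutive phases of lengths $n_1,\dots,n_J$. The distribution is constant before the first phase.

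**Marginals.** We place $k$ copies of the following structure side by side. A copy is indexed by a binary tree of depth $J$. Its root is a single initial atom of mass $1/k$.

A node of depth $j\ge1$ consists of $n_j$ nested pairs. One pair is born at each step of phase $j$, inside the previous one. The two children of a non-root node lie side by side inside its innermost pair. The two children of the root lie side by side next to it.

Each atom of a pair is born with mass $u/2$, taken evenly from the atoms of the parent node. The root gives away $2un_1\le1/k$. A node of depth $j\ge1$ receives $un_j$ and gives away at most $un_j/2$. Thus every non-root atom keeps mass at least $u/4$.

At each step, mass moves only within *families*, each consisting of a parent and its two children. The families involved occupy disjoint intervals, and mass $2u$ moves within each. The indicator of $\{h\ne h'\}$ changes value at most $4d$ times, so it is nonconstant on at most $4d$ families. Its mass therefore changes by at most $8du=\Delta$, and (U) holds.

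**Labels.** In each copy, independently, draw a uniformly random path from the root to a leaf. The signed masses are as follows.

- In a node of depth $j\ge1$ on the path, each pair has signed mass $-G/n_j$ on its left atom and $+G/n_j$ on its right atom.
- In the sibling of that node, the signs are reversed.
- All other atoms have signed mass zero.

This is feasible because $G/n_j\le u/30$. Lemma 2 makes the drift admissible. We reveal the embedding, and hence all the marginals, to the learner.

Some hypothesis is nondecreasing on each copy and switches inside the innermost pair of the chosen leaf. It separates exactly the pairs on the paths. By (6),

$$\inf_{h\in\mathcal H}\mathcal L_{T+1}(h)\le\tfrac12-kJG.\tag{8}$$

**No turn of the path can be identified.** Fix a copy and a depth $j\in[J]$. Condition on the embedding, on the other copies, and on the path down to depth $j-1$. Let $P_+$ and $P_-$ be the laws of the data given each of the two possible next nodes. Let $P_0$ be the law obtained by setting to zero all signed masses at depths $j$ and greater in this copy.

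For a given continuation of the path, let $\nu'_t$ be its signed mass at those depths. The likelihood ratio of one observation at time $t$, relative to $P_0$, is $1+y\nu_t'(x)/\mu_t(x)$. If $\nu'$ and $\nu''$ come from two independent continuations through the same next node, then

$$1+\chi^2(P_\pm\,\|\,P_0)\le\mathbb E\exp\Big(m\sum_t\sum_x\frac{\nu'_t(x)\nu''_t(x)}{\mu_t(x)}\Big).$$

Consider a depth $i\ge j$ at which the two continuations coincide. It involves $4n_i$ atoms, each present for at most $\sum_{l\ge i}n_l\le\frac43n_i$ segments. Its contribution to the exponent is at most

$$m\cdot\frac43n_i\cdot4n_i\cdot\frac{(G/n_i)^2}{u/4}=\frac{64}{3\cdot900}<\frac1{40}.$$

The first depth at which the continuations differ contributes a negative amount. Greater depths contribute zero, since the supports are disjoint.

The number $O\ge1$ of coinciding depths satisfies $\mathbb P(O>l)\le2^{-l}$. Hence

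$$\chi^2(P_\pm\,\|\,P_0)\le\sum_{l\ge1}2^{-l}e^{l/40}-1<\frac1{16}.$$

Each of $P_\pm$ is thus within total variation $1/8$ of $P_0$, and they are within $1/4$ of each other.

For any predictor $f$, the two sibling nodes at depth $j$ contribute $\pm\Gamma(f)$ to $\frac12\sum_x\nu_{T+1}(x)f(x)$. Here the sign indicates the next node of the path, the function $\Gamma$ is fixed by the conditioning, and $|\Gamma|\le2G$. For the learner's output, the expected contribution is

$$\tfrac12\big(\mathbb E_{P_+}\Gamma-\mathbb E_{P_-}\Gamma\big)\le2G\cdot\tfrac14=G/2 .$$

Summing over copies and depths, the learner's expected risk is at least $\frac12-kJG/2$. With (8), this gives $\mathfrak M\ge kJG/2\gtrsim(k/d)J\gamma$.

**Choice of $J$.** Decreasing $\Delta$ only shrinks the set of admissible drifts. If $\Delta+\gamma>1/12$, decrease $\Delta$ until equality holds. Then one of the new values of $\Delta$ and $\gamma$ is at least $1/24$, so the new $\gamma$ is at least $1/24$ times the old $\min\{1,\gamma\}$. The old $\Lambda$ is less than $4$. We may therefore assume $\Delta+\gamma\le1/12$.

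Let $J$ be the largest positive integer satisfying (7), or $J=0$ if there is none. If $\Delta T\ge1$, then $J\ge1$ and $J\gtrsim\Lambda$. If $\Delta T<1$, then

$$\gamma\Lambda\lesssim\gamma\Big(J+1+\log\frac1{\Delta T}\Big)\lesssim J\gamma+\frac\gamma{\sqrt{\Delta T}}=J\gamma+\sqrt{\frac d{mT}}\lesssim J\gamma+\varepsilon .$$

In both cases, combining with Appendix C.1 proves Theorem 2. ∎

### C.4 Proof of Theorem 4

Let $r=\lfloor(m\Delta^2)^{-1/3}\rfloor$ and $\omega=\Delta r$. Then $\frac12(\Delta/m)^{1/3}\le\omega\le\frac23$ and $\omega\sqrt{mr}\le1$.

**First instance: $\|\mathsf q\|_2>\omega/20$.** Use a constant distribution on a single point, whose label has mean $b=\|\mathsf q\|_2/64$. Write the labels as $y_i=\xi_i+2\zeta_i$, where the $\xi_i$ are independent uniform signs and $\zeta_i\in\{0,1\}$ has mean $b/2$.

By the Paley–Zygmund inequality and symmetry, $\sum_i\mathsf q_i\xi_i\le-\|\mathsf q\|_2/2$ with probability at least $3/32$. By Markov's inequality, $2\sum_i\mathsf q_i\zeta_i\ge\|\mathsf q\|_2/2$ with probability at most $1/32$. So with probability at least $1/16$, every minimizer predicts $-1$ and has excess risk $b\gtrsim\omega$.

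**Second instance: $\|\mathsf q\|_2\le\omega/20$.** Here $r\le T$, since otherwise $\|\mathsf q\|_2\ge(mr)^{-1/2}\ge\omega$.

Take three initial atoms $z<z'<z''$. The atoms $z$ and $z'$ have mass $\omega/4$ each, with labels $-1$ and $+1$ respectively. The atom $z''$ has the remaining mass and a uniformly random label.

At each of the last $r$ steps, move mass $\Delta$ from $z''$ to a new pair between $z'$ and $z''$, nested inside the previous pair. Its two atoms have equal mass, with label $-1$ on the left and $+1$ on the right. Condition (U) holds, and Lemma 2 gives (P).

At time $T+1$, a threshold inside the innermost pair has risk $\frac12-\frac\omega2$. A threshold that separates none of these pairs has risk at least $\frac12-\frac\omega4$.

Let $W'$ be the total weight of the sample points at $z'$, and $W$ that of the sample points in the pairs. If $W'>W$, a threshold between $z$ and $z'$ has strictly smaller weighted loss than any threshold separating a pair. Every minimizer then has excess risk at least $\omega/4$.

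The variable $W'$ has mean $\omega/4$ and variance at most $\omega\|\mathsf q\|_2^2/4$. By the Cauchy–Schwarz inequality, $\mathbb EW\le\omega\sqrt{mr}\,\|\mathsf q\|_2$. Chebyshev's and Markov's inequalities give

$$\mathbb P\big(W'\le\tfrac\omega8\big)+\mathbb P\big(W\ge\tfrac\omega8\big)\le\frac{16\|\mathsf q\|_2^2}\omega+8\sqrt{mr}\,\|\mathsf q\|_2<\frac12 .$$

The expected excess risk is therefore at least $\omega/8$. ∎
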